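\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{The Value of the Semidefinite Hierarchy for the Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} Brady introduced a semidefinite hierarchy for sifting problems, and evaluated its first level when the primes are exactly independent. We evaluate it asymptotically on an interval of length $N$. If boundedly many classes are removed modulo each prime, then every level from $1$ to $N^{o(1)}$ gives the Large Sieve bound, and this range of levels is best possible. For admissible tuples, each fixed level has value $2N/(\log N+O(1))$, so the hierarchy has a parity problem. We also show that its low levels cannot improve the exponent in the Larger Sieve when a proportion $1/m$ of the classes is kept, for any integer $m\ge2$.
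\end{abstract}

\maketitle

\section{Introduction}

Let $\cP$ be a collection of partitions of a finite set $Z$, with an integer $\kappa_p\ge0$ attached to each $p\in\cP$. Call $X\subseteq Z$ \emph{sifted} if it misses at least $\kappa_p$ parts of every $p$. The example to keep in mind is the \emph{interval case}, where $Z=\{1,\dots,N\}$ and $\cP$ is a set of primes $p\le N$, each dividing $Z$ into congruence classes. If we use all of these primes and take $\kappa_p=1$, then the sifted sets are the admissible tuples in $Z$.

Brady \cite{brady} proposed to bound $|X|$ by adding up quadratic inequalities, each of which is justified by looking at only a few partitions. Write $\lambda_k$ for the best bound available when each inequality may look at $k$ partitions. Write $\lambda_k^+$ for the best bound when we may also use a quadratic form with nonnegative coefficients. Brady showed that $\lambda_1$ is the true maximum of $|X|$ when $Z$ is the product of its partitions and $\kappa_p=1$. He asked what happens at the first level in general, and whether the higher levels are needed. We study the following form of his question.

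\begin{prob} What are $\lambda_k$ and $\lambda_k^+$ in the interval case?
\end{prob}

Section \ref{s-hierarchy} reviews the hierarchy and the earlier work. In Section \ref{s-first} we prove a bound on $\lambda_1$ for arbitrary $Z$. It contains the product theorem, now for all $\kappa_p$, and it puts the whole Large Sieve on the first level.

The main work is to prove matching lower bounds. We prepare for this in Section \ref{s-feasible}, and in Section \ref{s-large} we prove our main result, Theorem \ref{main}. It says that for any set of primes and any $\kappa_p\le \min(K,p-1)$, both $\lambda_k$ and $\lambda_k^+$ are
\[
\frac{N}{G(\sqrt N)}\Big(1+O_K\Big(\frac{\log k+\sqrt{\log N}}{\log N}\Big)\Big),\qquad G(x)=\sum_{q\le x}\mu^2(q)\prod_{p\mid q}\frac{\kappa_p}{p-\kappa_p}.
\]
For admissible tuples, Theorem \ref{admissible} gives the sharper value $2N/(\log N+O(\log 2k))$. Thus lowering the constant $2$ by a fixed amount would take inequalities which involve a positive power of $N$ primes at once. In Section \ref{s-linear} we show that the range $k=N^{o(1)}$ in the general asymptotic cannot be enlarged, and that the second level of the linear framework can beat all of these semidefinite levels.

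In Section \ref{s-larger} we keep about $p/m$ classes modulo each $p$, for a fixed real $m>1$. For $k=o(\log N)$, Theorem \ref{dense} gives
\[
\lambda_k=N^{1/2+o(1)},\qquad N^{1/\lceil m\rceil-o(1)}\le\lambda_k^+\le N^{\min(1/2,1/m)+o(1)}.
\]
This determines the exponent of $\lambda_k^+$ when $m\le2$ or $m$ is an integer. We have not determined it for other $m$. All of these results concern the value of the relaxations; they do not give new bounds on sifted sets.

\subsection{Notation}

As in \cite{brady}, subsets $d\subseteq\cP$ are written like squarefree numbers, with $1$ for the empty set, and $|p|$ is the number of parts of $p$. We write $\#d$ for the number of partitions in $d$. We always assume $\kappa_p<|p|$, and put
\[
\nu_p=|p|-\kappa_p,\qquad h(d)=\prod_{p\in d}\frac{\kappa_p}{\nu_p}.
\]
In the interval case we set $\kappa_p=0$ for primes outside $\cP$, and $h(q)=0$ if $q$ is not squarefree, so that $G(x)=\sum_{q\le x}h(q)$.

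Matrices are real, symmetric and indexed by $Z$. We use $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\|M\|$ for the operator norm. The matrix $E_p$ has $i,j$ entry $1$ if $i$ and $j$ are in the same part of $p$, and $0$ otherwise. Put $C_p=|p|E_p-J\succeq0$, and let $C_d$ be the entrywise product of the $C_p$ for $p\in d$, with $C_1=J$. In the interval case the entries of these matrices are Ramanujan sums,
\[
(C_q)_{ij}=c_q(i-j)=\sum_{a\in(\ZZ/q)^\times}e\big(a(i-j)/q\big),\qquad e(\theta)=e^{2\pi i\theta},
\]
and we use this formula to define $C_q\succeq0$ for every $q\ge1$. Then $C_q\circ C_{q'}=C_{qq'}$ for coprime $q,q'$. For real $\theta$, $\|\theta\|$ is the distance to the nearest integer.

\section{The semidefinite hierarchy (and what was known)}\label{s-hierarchy}

\begin{defn}[Brady \cite{brady}] Call $x\in\RR^Z$ \emph{$d$-sifted} if it vanishes on at least $\kappa_p$ parts of each $p\in d$. Let $\cA_d$ be the cone of sums of matrices $xx^T$ with $x$ $d$-sifted, and let $\cB_d$ be the cone of matrices $B$ with $x^TBx\ge0$ for all such $x$. Then $\lambda_k$ is the infimum of the $\lambda$ for which
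\[
\lambda I-J=\sum_{\#d\le k}B^d,\qquad B^d\in\cB_d.
\]
We define $\lambda_k^+$ in the same way, allowing one more summand $B^0$ with nonnegative entries.
\end{defn}

Every sifted $X$ has $|X|\le\lambda_k^+\le\lambda_k\le\lambda_1$. If $k\ge\#\cP$, then $\lambda_k$ is the largest size of a sifted set, by Cauchy--Schwarz. To get lower bounds, we take the trace of the defining identity against a matrix $A$:
\begin{equation}\label{weak}
0\ne A\in\bigcap_{\#d\le k}\cA_d\quad\implies\quad\lambda_k\ge\frac{\Tr(AJ)}{\Tr(A)}.
\end{equation}
If $A$ also has nonnegative entries, then the same bound holds for $\lambda_k^+$.

The cone $\cA_1$ is the positive semidefinite cone, and $\cA_d$ shrinks as $d$ grows. From $xx^T\circ yy^T=(x\circ y)(x\circ y)^T$ and $x^T(B\circ yy^T)x=(x\circ y)^TB(x\circ y)$ we get
\begin{equation}\label{schur}
\cA_d\circ\cA_{d'}\subseteq\cA_{d\cup d'},\qquad \cB_d\circ\cA_1\subseteq\cB_d.
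\end{equation}
If $\Omega\succeq0$ has constant diagonal $\omega$, then $\Omega\circ(\|M\|I\pm M)\succeq0$, so
\begin{equation}\label{multiplier}
\|\Omega\circ M\|\le\omega\|M\|.
\end{equation}

Brady evaluates the first level for products, and for partitions with two parts \cite[Section 7]{brady}. For intervals he proves only upper bounds. These come from the Large Sieve, where he uses a matrix $B^d$ for each modulus $d$, and from Gallagher's Larger Sieve \cite{gallagher}.

For the linear framework, the factor $2$ in the bound for admissible tuples is explained by Selberg's parity examples \cite{selberg}. These show what can be deduced from counts of multiples with small remainders, and they do not supply a matrix for \eqref{weak}. Granville \cite{granville} showed that infinitely many Siegel zeros would give actual admissible tuples of size $(2+o(1))N/\log N$ for a sequence of $N$, which would obstruct every method. However, such zeros are excluded in the recent preprints \cite{openai,granville2}. Our obstruction is unconditional and holds for all large $N$. As for the second-order term, Ramar\'e and Schlage-Puchta \cite{ramare} bound the number of primes in an interval of large length $N$ by $2N/(\log N+3.53)$. Theorem \ref{admissible} shows that a fixed level of the hierarchy can only add a bounded amount to such a denominator.

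\section{The first level}\label{s-first}

Montgomery \cite{montgomery} proves his inequality for a composite modulus by induction on its prime factors. Each step of that induction involves only one partition, and this gives the following bound.

\begin{thm}\label{first} For any $Z,\cP,\kappa_p$, and any weights $t_d\ge0$ with $\sum_dt_dh(d)>0$, we have
\[
\lambda_1\le\frac{\big\|\sum_{d\subseteq\cP}t_dC_d\big\|}{\sum_{d\subseteq\cP}t_dh(d)}.
\]
\end{thm}
\begin{proof} By Cauchy--Schwarz, $C_p-h(p)J=\frac{|p|}{\nu_p}(\nu_pE_p-J)$ is in $\cB_p$. For $d=p_1\cdots p_j$ we have
\[
C_d-h(d)J=\sum_{i=1}^jh(p_{i+1}\cdots p_j)\,C_{p_1\cdots p_{i-1}}\circ\big(C_{p_i}-h(p_i)J\big),
\]
and the $i$th term is in $\cB_{p_i}$ by \eqref{schur}. Let $\Lambda$ and $H$ be the numerator and denominator in the statement. Then
\[
\Lambda I-HJ=\Big(\Lambda I-\sum_dt_dC_d\Big)+\sum_dt_d\big(C_d-h(d)J\big).
\]
The first term is positive semidefinite, so dividing by $H$ gives a certificate on the first level.
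\end{proof}

\begin{cor} If $Z=\prod_{p\in\cP}p$, then $\lambda_1=\prod_p\nu_p$.
\end{cor}
\begin{proof} Take every $t_d=1$. Then $\sum_dC_d$ is the entrywise product of the $|p|E_p$, which is $|Z|I$, and $\sum_dh(d)=\prod_p|p|/\nu_p$. A product set attains the resulting bound.
\end{proof}

From now on we are in the interval case. We use the analytic large sieve in the form given by Montgomery and Vaughan \cite[Theorem 1]{mv}. Suppose that the points $\alpha_j\in\RR/\ZZ$ satisfy $\|\alpha_j-\alpha_{j'}\|\ge\delta_j\ge\delta>0$ for $j'\ne j$, and put $\hat x(\alpha)=\sum_{n\le N}x_ne(n\alpha)$. Then
\[
\sum_j|\hat x(\alpha_j)|^2\le(N+\delta^{-1})\sum_n|x_n|^2,\qquad \sum_j\frac{|\hat x(\alpha_j)|^2}{N+\frac32\delta_j^{-1}}\le\sum_n|x_n|^2.
\]
Distinct fractions with denominators $us$ and $us'$ differ by at least $1/(uss')$. So for any integer $u\ge1$ and real $T>0$, we get
\begin{equation}\label{ls}
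\Big\|\sum_{s\le2T}C_{us}\Big\|\le N+4uT^2,\qquad\Big\|\sum_{q\le\sqrt N}\frac{C_q}{N+\frac32q\sqrt N}\Big\|\le1.
\end{equation}

We also need to know that $G$ varies slowly. The argument is standard (compare \cite[Theorem 01]{ht}).

\begin{lem}\label{slow} If all $\kappa_p\le K$, then for $x>1$ and $y\ge1$ we have
\[
\sum_{q\le x}qh(q)\ll_K\frac{xG(x)}{\log x},\qquad G(x)-G(x/y)\ll_KG(x)\frac{\log2y}{\log x}.
\]
\end{lem}
\begin{proof} We have $ph(p)\le K(K+1)$, and $\log x\le\sum_{p\mid q}\log p+x/q$ for squarefree $q\le x$. By Chebyshev's estimate,
\[
\log x\sum_{q\le x}qh(q)\le\sum_{s\le x}sh(s)\sum_{p\le x/s}ph(p)\log p+xG(x)\ll_KxG(x).
\]
In particular $G(t)-G(t/2)\ll_KG(x)/\log x$ for $\sqrt x\le t\le x$. Summing over $t=x/2^j$ proves the second bound for $y\le\sqrt x$, and for larger $y$ it is trivial.
\end{proof}

\begin{cor}\label{upper} If all $\kappa_p\le K$, then $N/\lambda_1\ge G(\sqrt N)\big(1-O_K(1/\log N)\big)$.
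\end{cor}
\begin{proof} By Theorem \ref{first} and \eqref{ls}, $N/\lambda_1\ge\sum_{q\le\sqrt N}h(q)\big(1-\frac32q/\sqrt N\big)$. Now apply Lemma \ref{slow}.
\end{proof}

\section{Feasible matrices}\label{s-feasible}

The simplest elements of $\cA_d$ come from sifting at random. Define
\[
W(q)=\frac{h(q)}{\phi(q)},\qquad S_p=J+W(p)C_p,
\]
and let $S_d$ be the entrywise product of the $S_p$ for $p\mid d$. When $\kappa_p=1$, the entries of $S_p$ are the local factors in the Hardy--Littlewood singular series for prime pairs.

\begin{lem}\label{random} The matrix $S_d$ is in $\cA_d$, has nonnegative entries, and has constant diagonal $\prod_{p\mid d}(1+h(p))$.
\end{lem}
\begin{proof} Choose $\nu_p$ classes modulo $p$ uniformly at random, and let $x$ be $p/\nu_p$ times the indicator of their union. The mean of $x_ix_j$ is $\frac p{\nu_p}$ if $p\mid i-j$, and $\frac p{\nu_p}\cdot\frac{\nu_p-1}{p-1}$ otherwise. These are the entries of $S_p$. The general case follows from \eqref{schur}.
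\end{proof}

Brady observed that $\cA_p$ contains a neighborhood of the identity when $\kappa_p=1$ and $p\ge3$ \cite[Proposition 4]{brady}. We need a quantitative version of this for $\cA_d$.

\begin{lem}\label{ball} Suppose that $\nu_p\ge2$ for $p\mid d$, and put $\beta_p=\kappa_p/(\nu_p-1)$. For any matrix $R$,
\[
L\ge\|R\|\prod_{p\mid d}(1+2\beta_p)\quad\implies\quad LI+R\in\cA_d.
\]
\end{lem}
\begin{proof} Let $U_p=(1+\beta_p)J-\beta_pE_p$, and let $U_d$ be the entrywise product of the $U_p$ for $p\mid d$. The matrix $E_p\circ R$ consists of diagonal blocks of $R$, so its norm is at most $\|R\|$. Applying this one prime at a time gives $\|U_d\circ R\|\le L$. Since $U_d$ has diagonal $1$, it follows that $U_d\circ(LI+R)\succeq0$.

As $1+\beta_p=\frac{p-1}{\nu_p-1}$, we have $S_p\circ U_p=\frac p{\nu_p}J$. Hence $LI+R$ is a positive multiple of $S_d\circ U_d\circ(LI+R)$, which is in $\cA_d$ by Lemma \ref{random} and \eqref{schur}.
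\end{proof}

So it is enough to find one matrix which is close to each $\cA_d$ in operator norm. A single multiple of the identity will then correct it for all $d$ at once.

\section{The Large Sieve}\label{s-large}

In this section all $\kappa_p\le K$, where $K\ge1$, and implied constants may depend on $K$.

The plan is to cut off the singular series $\sum_qW(q)C_q$ near $\sqrt N$, so that its diagonal is about $G(\sqrt N)$. The cutoff removes some terms $C_{ps}$ while keeping $C_s$, so we can no longer factor out $S_p$. But the missing terms have small, well-spaced Fourier coefficients, and the analytic large sieve shows that their sum has small norm. We treat the primes up to a parameter $z$ separately, by random sifting.

\begin{prop}\label{lower} There is a constant $K_1\ge3$, depending only on $K$, such that if $K_1k\le z\le N^{1/K_1}$ and $\Delta=K^{\log N/\log z}$, then
\[
\frac N{\lambda_k^+}\le G(\sqrt N)\Big(1+O\Big(\frac{\log z}{\log N}\Big)\Big)+O\Big(\frac{k\Delta(\log z)^{K+1}}z\Big).
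\]
\end{prop}
\begin{proof} Put $Q=\sqrt{Nz}\le N$. For $p>z$, split $W(p)$ as $w(p)+v(p)$, where
\[
w(p)=\frac{\kappa_p}{p^2},\qquad0\le v(p)=\frac{\kappa_p}{(p-\kappa_p)(p-1)}-\frac{\kappa_p}{p^2}\ll\frac1{p^3}.
\]
Extend $w$ and $v$ to multiplicative functions supported on the squarefree numbers with no prime factor $\le z$. Such a number $s\le N$ has at most $\log N/\log z$ prime factors, so
\begin{equation}\label{wv}
w(s)\le\frac\Delta{s^2}\quad(s\le Q),\qquad\sum_bv(b)\,b\log2b\ll1.
\end{equation}
For $d$ composed of primes greater than $z$, define
\[
M_d=\sum_{\substack{s\le Q,\ b\ge1\\(s,b)=(sb,d)=1}}w(s)v(b)C_{sb}\succeq0.
\]
Let $P$ be the product of the primes $p\le z$ in $\cP$. We will apply \eqref{weak} to
\[
A=S_P\circ(M_1+LI),
\]
for a suitable $L$ with $0\le L\ll k\Delta(\log z)/z$.

\emph{Feasibility.} Let $p>z$ and $p\nmid d$. Expanding $S_p=J+w(p)C_p+v(p)C_p$, we find
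\[
S_p\circ M_{pd}-M_d=w(p)\sum_{\substack{Q/p<s\le Q,\ b\ge1\\(s,b)=(sb,pd)=1}}w(s)v(b)C_{pbs}.
\]
For each $b$, divide the range of $s$ into $O(\log p)$ intervals $(T,2T]$, with $T=2^jQ/p$ and $j\ge0$. All the matrices $C_{pbs}$ are positive semidefinite, so \eqref{ls} and \eqref{wv} give
\begin{equation}\label{defect}
\|S_p\circ M_{pd}-M_d\|\ll\frac\Delta{p^2}\sum_bv(b)\sum_T\frac{N+pbT^2}{T^2}\ll\Delta\Big(\frac N{Q^2}+\frac{\log p}p\Big)\ll\frac{\Delta\log z}z.
\end{equation}
Now let $d=p_1\cdots p_j$, with $j\le k$ and all $p_i>z$, and put $d_i=p_1\cdots p_i$. Then
\[
S_d\circ M_d-M_1=\sum_{i=1}^jS_{d_{i-1}}\circ\big(S_{p_i}\circ M_{d_i}-M_{d_{i-1}}\big).
\]
Since $z\ge K_1k$ with $K_1$ large, we have $\nu_p\ge2$ for $p\mid d$, and both $\prod_{p\mid d}(1+h(p))$ and $\prod_{p\mid d}(1+2\beta_p)$ are $O(1)$. By \eqref{multiplier} and \eqref{defect},
\[
\|S_d\circ M_d-M_1\|\ll k\Delta(\log z)/z.
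\]
Lemma \ref{ball} now provides an $L\ll k\Delta(\log z)/z$, independent of $d$, for which
\[
M_1+LI=S_d\circ M_d+\big(LI+M_1-S_d\circ M_d\big)\in\cA_d.
\]
Thus $A\in\cA_{Pd}$. Every set of at most $k$ primes from $\cP$ is contained in some such $Pd$, so $A$ lies in all of the required cones.

\emph{Nonnegativity.} Write $M_1=\sum_qg(q)C_q$. For coprime squarefree $u,f$ we have $0\le g(uf)\le g(u)W(f)$, as we see by weakening the condition $s\le Q$ to $\gcd(s,u)\le Q$. In the sums below, $u$ and $f$ are squarefree and have no prime factor $\le z$. If $n=i-j\ne0$, then
\[
(M_1)_{ij}=\sum_{u\mid n}\phi(u)\sum_{(f,n)=1}\mu(f)g(uf)\ge\sum_{u\mid n}\phi(u)g(u)\Big(1-\sum_{f>1}W(f)\Big)\ge0,
\]
because $\sum_{f>1}W(f)\ll1/z$ and $z\ge K_1$. So $A$ has nonnegative entries.

\emph{The value.} Both $S_P$ and $M_1+LI$ are $\succeq J$. Hence $A\succeq J$ and $\Tr(AJ)\ge N^2$. Let $D$ be the diagonal entry of $M_1$, and let $\Pi=\prod_{p\le z}(1+h(p))\ll(\log z)^K$. Then \eqref{weak} gives
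\[
N/\lambda_k^+\le\Pi D+\Pi L,
\]
and it remains to estimate $\Pi D$.

Let $G_z$ be the function $G$ formed from the primes greater than $z$. Lemma \ref{slow} applies to $G_z$ with the same constants. The terms of $D$ with $sb\le Q$ add up to $G_z(Q)$. For the other terms we use $w(s)\phi(s)\le h(s)$ and \eqref{wv}, and obtain
\[
D\le G_z(Q)+\sum_bv(b)\,b\,\big(G_z(Q)-G_z(Q/b)\big)\le G_z(Q)\big(1+O(1/\log N)\big).
\]
Next, $\sum_{u\mid P}h(u)=\Pi$ and $\sum_{u\mid P}h(u)\log u=\Pi\sum_{p\le z}\kappa_p(\log p)/p\ll\Pi\log z$. So Lemma \ref{slow} gives
\[
G(Q)=\sum_{u\mid P}h(u)G_z(Q/u)\ge\Pi G_z(Q)\Big(1-O\Big(\frac{\log z}{\log N}\Big)\Big).
\]
The same lemma gives $G(\sqrt N)\ge G(Q)(1-O(\log z/\log N))$. Since $\log z/\log N\le1/K_1$ is small, these three estimates show that $\Pi D\le G(\sqrt N)(1+O(\log z/\log N))$.
\end{proof}

\begin{thm}\label{main} Let $Z=\{1,\dots,N\}$ with $N\ge2$, let $\cP$ be any set of primes $p\le N$, and suppose that $0\le\kappa_p\le\min(K,p-1)$. Then for every $k\ge1$, both $\lambda_k$ and $\lambda_k^+$ are
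\[
\frac N{G(\sqrt N)}\Big(1+O_K\Big(\frac{\log k+\sqrt{\log N}}{\log N}\Big)\Big).
\]
In particular, $\lambda_k^+\sim\lambda_k\sim\lambda_1\sim N/G(\sqrt N)$ whenever $k=N^{o(1)}$.
\end{thm}
\begin{proof} We may assume that $N$ is large in terms of $K$. The upper bound is Corollary \ref{upper}. For the lower bound, take $z=k^2\exp(2K\sqrt{\log N})\ge K_1k$. If $z>N^{1/K_1}$, then the stated relative error is $\gg1$ and there is nothing to prove. Otherwise Proposition \ref{lower} applies. We have $\Delta\le\exp(\sqrt{\log N})$, so $k\Delta\le\sqrt z$, and the last error term there is $\ll1/\log z\ll1/\sqrt{\log N}$. This is acceptable because $G(\sqrt N)\ge1$.
\end{proof}

\begin{thm}\label{admissible} Suppose that $\kappa_p=1$ for every prime $p\le N$. Then for all $N\ge2$ and $k\ge1$,
\[
\log N-O(1)\le\frac{2N}{\lambda_1}\le\frac{2N}{\lambda_k}\le\frac{2N}{\lambda_k^+}\le\log N+O(\log2k),
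\]
with absolute implied constants.
\end{thm}
\begin{proof} We have the classical estimate $G(\sqrt N)=\sum_{q\le\sqrt N}\mu^2(q)/\phi(q)=\frac12\log N+O(1)$, so the first inequality follows from Corollary \ref{upper}. For the last one, take $K=1$ and $z=K_1k^2$, so that $\Delta=1$. If $z\le N^{1/K_1}$, apply Proposition \ref{lower}. Otherwise $\log2k\gg\log N$, and it is enough to note that removing a random class modulo each prime leaves $N\prod_{p\le N}(1-1/p)\gg N/\log N$ elements on average.
\end{proof}

Brady computes the relaxation for a given family of moduli $d$ in time polynomial in $N$ and the sum of the moduli \cite[Proposition 5]{brady}. If that sum is at most $\exp(N^{o(1)})$, then every modulus has $\#d\le N^{o(1)}$. So none of these relaxations improves on the constant $2$.

\section{Comparison with the linear framework}\label{s-linear}

For products, \cite{brady} shows that the semidefinite hierarchy does at its first level what the linear hierarchy does only at its last. On an interval the advantage can go the other way.

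\begin{prop}\label{sharp} For each integer $t\ge1$ there are $\eta>0$ and $0<\alpha<\beta<1/(2t)$ with the following property. Let $\cP$ be the set of primes in $(N^\alpha,N^\beta]$, with $\kappa_p=1$. Then for large $N$, sieve weights supported on $\#d\le2t$ prove that every sifted set has
\[
|X|\le(1-\eta)N/G(\sqrt N).
\]
\end{prop}
\begin{proof} Take $\frac1{2t+2}<\alpha<\beta<\frac1{2t}$, and put $\sigma=\log(\beta/\alpha)$, so that $\sum_{p\in\cP}1/p\to\sigma$. A product of $j$ primes from $\cP$ is at most $\sqrt N$ exactly when $j\le t$. Hence $G(\sqrt N)\to\sum_{j\le t}\sigma^j/j!$. Brun's pure sieve, with the weights $\mu(d)$ for $\#d\le2t$, gives
\[
|X|\le N\sum_{\#d\le2t}\frac{\mu(d)}d+O(N^{2t\beta})=N\Big(\sum_{j\le2t}\frac{(-\sigma)^j}{j!}+o(1)\Big).
\]
Comparing the two truncated series with $e^\sigma$ and $e^{-\sigma}$, we see that their product is
\[
1-\frac{\sigma^{t+1}}{(t+1)!}+O_t(\sigma^{t+2}).
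\]
This is less than $1$ if $\alpha$ is close enough to $\beta$.
\end{proof}

With $t=1$, this and Theorem \ref{main} show that the second level of the linear hierarchy can beat level $N^{o(1)}$ of the semidefinite hierarchy by a constant factor. Larger $t$ show that our range of levels is optimal.

\begin{cor} For every fixed $\theta>0$, there are sets of primes with $\kappa_p=1$ for which the asymptotic $\lambda_k\sim N/G(\sqrt N)$ fails at $k=\lceil N^\theta\rceil$.
\end{cor}
\begin{proof} Use Proposition \ref{sharp} with $1/(2t)\le\theta$. Then $\#\cP\le k$, so $\lambda_k$ is the largest size of a sifted set.
\end{proof}

\section{The Larger Sieve}\label{s-larger}

Fix a real number $m>1$. In this section we suppose that
\begin{equation}\label{density}
\min(p,\,p/m+1)\le\nu_p\le p/m+O(1)\qquad\text{for all primes }p\le N.
\end{equation}
Implied constants may depend on $m$, on the constant in \eqref{density}, and on a small $\epsilon>0$, and $N$ is large. For $m\le2$ the squares form a sifted set, which will be all that we need. So for the next two lemmas we assume that $r=\lceil m\rceil\ge3$.

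Our feasible matrix will behave as if the differences of the sifted set were products of $r$ integers of size $N^{1/r}$. The local densities of this model are as follows. Let $\rho(q)$ be the proportion of $(n_1,\dots,n_{r-1})\in(\ZZ/q)^{r-1}$ with $n_1\cdots n_{r-1}=0$. This is a multiplicative function. For any such tuple there is a factorization $q=q_1\cdots q_{r-1}$ with $q_i\mid n_i$, so
\begin{equation}\label{rho}
\rho(q)\ll q^{-1+\epsilon},\qquad p\rho(p)\le r-1.
\end{equation}

\begin{lem}\label{repair} Let $1\le Q\le N$ and $M=\sum_{q\le Q}\rho(q)C_q$. Let $\Omega\succeq0$ have constant diagonal $\omega$, and let $R$ be any matrix. Then there is an $L\ge0$ with
\[
L\ll(3r^2)^k\big(\omega N^\epsilon(N/Q+Q)+\|R\|\big)
\]
such that $\Omega\circ M+R+LI\in\cA_d$ whenever $\#d\le k$.
\end{lem}
\begin{proof} By \eqref{density} we have $\nu_p\ge2$ and $\beta_p\le r$. Also, either $\kappa_p=0$ or $h(p)\le\frac{rp}{p+r}-1$. Together with Bernoulli's inequality for $(1+\frac1{p-1})^{r-1}$, this gives
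\[
W(p)\le\frac{r-1}{p+r}\le\frac{r-1}{p+r-2}\le1-\Big(1-\frac1p\Big)^{r-1}=\rho(p)\le1.
\]
So $J+\rho(p)C_p$ is a convex combination of $S_p$ and $J+C_p=pE_p$, and is therefore in $\cA_p$. For $j\ge2$ we have $c_{p^j}(n)=0$ unless $p\mid n$. Thus $C_{p^j}$ is a sum of positive semidefinite blocks, each supported on one class modulo $p$, and it is in $\cA_p$ too.

Fix $d$ with $\#d\le k$. Let $\cS$ be the set of $s\le Q$ such that $p^2\mid s$ for every prime $p\mid(s,d)$. Define
\[
M'=\sum_{s\in\cS}\rho(s)\,C_s\circ\sum_{\substack{u\mid d\\(u,s)=1}}\rho(u)C_u.
\]
The inner sum is the entrywise product of the $J+\rho(p)C_p$ with $p\mid d$, $p\nmid s$. Hence $M'\in\cA_d$ by \eqref{schur}.

Every $q\le Q$ occurs exactly once as a product $us$ in this double sum, so $M'-M$ consists of the terms with $s>Q/u$. For each $u$, divide these $s$ into intervals $(T,2T]$, with $T=2^jQ/u<Q$ and $j\ge0$. By \eqref{ls} and \eqref{rho},
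\[
\|M'-M\|\ll N^\epsilon\sum_{u\mid d}\rho(u)\sum_T\frac{N+uT^2}T\ll N^\epsilon\Big(\frac NQ+Q\Big)\sum_{u\mid d}u\rho(u)\le r^kN^\epsilon\Big(\frac NQ+Q\Big).
\]
Now $\Omega\circ M'\in\cA_d$. To finish, apply Lemma \ref{ball} to $R+\Omega\circ(M-M')$, using \eqref{multiplier} and $1+2\beta_p\le3r$.
\end{proof}

To bound $\lambda_k^+$ from below we also need nonnegative entries. We get them by a routine application of the circle method to the form $n_1\cdots n_r$.

\begin{lem}\label{model} Let $Y=(N/2)^{1/r}$ and $M=\sum_{q\le Y/2}\rho(q)C_q$. There is a matrix $A_0=\Omega\circ M+R$ with nonnegative entries such that
\[
\Tr(A_0J)\ge N/2,\qquad\Tr(A_0)\ll N/Y,\qquad\|R\|\ll Y^{-1+\epsilon},
\]
where $\Omega\succeq0$ has constant diagonal $\omega\ll Y^\epsilon/N$.
\end{lem}
\begin{proof} Fix a smooth even function $f\ge0$, supported on $[-1,1]$, with integral $1$ and Fourier transform $\hat f\ge0$. (The convolution of a suitable even bump function with itself will do.) Put $(A_0)_{ij}=a(i-j)$, where
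\[
a(n)=Y^{-r}\sum_{\substack{n_1,\dots,n_r\in\ZZ\\n_1\cdots n_r=n}}\ \prod_{i=1}^rf(n_i/Y).
\]
Then $a$ is even, nonnegative and supported on $|n|\le N/2$, and $a(0)\ll1/Y$. By Poisson summation, $\sum_na(n)=(\sum_j\hat f(Yj))^r\ge1$. This proves the two trace bounds.

Let $F(\theta)=\sum_na(n)e(n\theta)$, and write $n'=n_1\cdots n_{r-1}$. Poisson summation in $n_r$ gives
\begin{equation}\label{poisson}
F(\theta)=Y^{1-r}\sum_{n_1,\dots,n_{r-1}}\hat f\big(Y\|\theta n'\|\big)\prod_{i<r}f(n_i/Y)+O(Y^{-2}).
\end{equation}
By Dirichlet's theorem we can write
\begin{equation}\label{dirichlet}
\theta=b/q+\xi,\qquad(b,q)=1,\qquad q\le2Y^{r-1},\qquad|\xi|\le1/(2qY^{r-1}).
\end{equation}
Take any such representation. In \eqref{poisson} we have $|n'|\le Y^{r-1}$, so $|\xi n'|\le1/(2q)$.

If $q\nmid n'$, then $\|\theta n'\|\ge\frac12\|bn'/q\|$. Each nonzero $n'$ comes from $O(Y^\epsilon)$ tuples, and each class modulo $q$ contains $O(Y^{r-1}/q)$ values of $n'$. So these terms contribute
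\[
\ll\frac{Y^\epsilon}q\sum_{j\ge1}\Big(1+\frac{Yj}q\Big)^{-2}\ll Y^{-1+\epsilon}.
\]
The terms with $n'=0$ contribute $O(1/Y)$, and the other terms with $q\mid n'$ contribute $O(Y^\epsilon/q)$. Therefore
\begin{equation}\label{minor}
F(\theta)\ll Y^{-1+\epsilon}\qquad\text{if }q>Y/2.
\end{equation}

Now suppose that $q\le Y/2$. The tuples with $q\mid n'$ fill $\rho(q)q^{r-1}$ classes modulo $q$, and they have $\|\theta n'\|=|\xi n'|$. The contribution of each class is $q^{1-r}$ times a Riemann sum, of mesh $q/Y$, for
\[
\Psi(\xi)=\int_{\RR^{r-1}}\hat f(Y^r\xi t_1\cdots t_{r-1})\prod_{i<r}f(t_i)\,dt.
\]
The integrand has total variation $O(1)$ in each variable separately, uniformly in $\xi$ and the other variables, because dilating $\hat f$ does not increase its variation. Replacing one sum at a time by an integral, we see that each Riemann sum is $\Psi(\xi)+O(q/Y)$. By \eqref{rho},
\begin{equation}\label{major}
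F(\theta)=\rho(q)\Psi(\xi)+O(Y^{-1+\epsilon})\qquad\text{if }q\le Y/2.
\end{equation}
The function $\Psi$ is even, and $0\le\hat f(x)\ll|x|^{-1+\epsilon}$ gives
\begin{equation}\label{decay}
0\le\Psi(\xi)\ll(Y^r|\xi|)^{-1+\epsilon}.
\end{equation}

Since $r\ge3$, the arcs of radius $Y^{1-r}$ around the reduced fractions $b/q\in\RR/\ZZ$ with $q\le Y/2$ are disjoint. Define $\Phi(b/q+\xi)=\rho(q)\Psi(\xi)$ on these arcs, and $\Phi=0$ elsewhere. We claim that $F-\Phi\ll Y^{-1+\epsilon}$ everywhere. If $\theta$ has a representation \eqref{dirichlet} with $q\le Y/2$, this is \eqref{major}. If it has none, then $F(\theta)\ll Y^{-1+\epsilon}$ by \eqref{minor}. In that case, either $\theta$ is outside the arcs, or $\theta=b/q+\xi$ lies on one of them with $qY^r|\xi|>Y/2$. Either way $\Phi(\theta)\ll Y^{-1+\epsilon}$, by \eqref{rho} and \eqref{decay}. This proves the claim.

The matrix with entries $\int_0^1\Phi(\theta)e((j-i)\theta)\,d\theta$ is $\Omega\circ M$, where
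\[
\Omega_{ij}=\int_{|\xi|\le Y^{1-r}}\Psi(\xi)e((j-i)\xi)\,d\xi.
\]
By \eqref{decay}, $\Omega\succeq0$ and its diagonal is $\ll Y^{-r+\epsilon}$. Finally, Parseval's identity gives $\|A_0-\Omega\circ M\|\le\sup|F-\Phi|\ll Y^{-1+\epsilon}$.
\end{proof}

\begin{thm}\label{dense} Fix a real $m>1$, assume \eqref{density}, and let $1\le k=o(\log N)$. Then
\[
\lambda_k=N^{1/2+o(1)},\qquad N^{1/\lceil m\rceil-o(1)}\le\lambda_k^+\le N^{\min(1/2,1/m)+o(1)}.
\]
In particular, $\lambda_k^+=N^{1/m+o(1)}$ for every integer $m\ge2$.
\end{thm}
\begin{proof} We have $G(\sqrt N)\ge\sum_{p\le\sqrt N}h(p)\gg\sqrt N/\log N$, so Theorem \ref{first} and \eqref{ls} give $\lambda_1\ll\sqrt N\log N$. Brady's certificate for the Larger Sieve \cite[Section 5]{brady} shows that, for $y\le N$,
\[
\lambda_1^+\le\frac{\sum_{p\le y}\log p-\log N}{\sum_{p\le y}(\log p)/\nu_p-\log N}
\]
whenever the denominator is positive. By \eqref{density} the denominator is $m\log y-\log N+O(1)$. Taking $y$ to be a large multiple of $N^{1/m}$ gives $\lambda_1^+\ll N^{1/m}$. This proves the upper bounds.

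If $m\le2$, the squares in $Z$ give both lower bounds. So let $r=\lceil m\rceil\ge3$, and note that $(3r^2)^k=N^{o(1)}$.

First apply Lemma \ref{repair} with $Q=\sqrt N$, $\Omega=J$ and $R=0$. The resulting matrix $M+LI$ is $\succeq J$, and its diagonal entry is $\sum_{q\le Q}\rho(q)\phi(q)+L\le N^{1/2+o(1)}$. So $\lambda_k\ge N^{1/2-o(1)}$ by \eqref{weak}.

Next apply Lemma \ref{repair} with $Q=Y/2$ and the matrices $\Omega,R$ of Lemma \ref{model}. We get an $L\le N^{o(1)}/Y$ such that $A_0+LI\in\cA_d$ whenever $\#d\le k$. This matrix has nonnegative entries, so
\[
\lambda_k^+\ge\frac{N/2}{\Tr(A_0)+NL}\ge N^{1/r-o(1)}.\qedhere
\]
\end{proof}

Thus the extra matrix $B^0$, which Brady introduced in order to accommodate the Larger Sieve, is necessary at these levels: for every $m>2$, leaving it out costs a power of $N$.

\end{document}
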